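# THE LOTTERY CIRCUIT THRESHOLD: ARBITRARY MECHANISMS FROM PATCHING ALONE

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit discovery explains a transformer by keeping a few edges of its computation graph and ablating the rest. The *Lottery Circuit Hypothesis* warns that a mask may construct the mechanism it appears to find, but its evidence rests mainly on zeroing individual weights in random models. We prove that the problem arises for the standard kind of circuit, with intact attention heads, edge masks only, and zero, mean or interchange ablation. A random pre-norm transformer of width $d$ contains any given Boolean program as a sparse circuit, gate by gate, once its graph has more than $d$ edges, up to factors polynomial in the size of the program. One explicit mask works under all three ablations, and at fixed head dimension the required depth does not grow with $d$. The threshold is sharp in $d$: with $o(d)$ edges, no circuit produces an order-one margin. We then show that the phenomenon survives training. In sufficiently deep transformers whose individual matrices move little, as under Depth-μP scaling, every sparsest faithful circuit remains faithful when its weights are rewound to initialisation.

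## 1 Introduction

A circuit is usually accepted as an explanation when it is small and reproduces the model's behaviour with every other edge ablated (Conmy et al., 2023; Syed et al., 2024; Bhaskar et al., 2024). Anonymous (2027) calls the further belief that such a circuit locates something learned the *provenance assumption*, and challenges it by finding accurate circuits in randomised transformers.

Three features of that challenge separate it from common practice. Its best circuits mask individual weights, whereas most methods mask only edges, and its additive model suggests that edge masks are much weaker. It uses zero ablation, whereas most methods patch in activations from other prompts. Its models are random, whereas the models of interest are trained. Any of these differences might protect the provenance assumption.

We show that none of them does in general. We work in a full causal transformer, with softmax attention and normalisation, and assume no additive approximation. Our contributions are:

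1. We give an explicit edge mask that makes a random transformer run any prescribed program under zero, mean and interchange ablation simultaneously (§3, Theorem 1).
2. We prove a matching lower bound, which places the threshold at $|E|\asymp d$ for a graph with edge set $E$ (§3, Theorem 2).
3. We extend the construction to deep trained models, and prove that their sparsest faithful circuits do not depend on the learned changes to their own weights (§4, Theorems 3 and 4).

## 2 Related work and preliminaries

**Provenance and interpretability illusions.** The closest work is Anonymous (2027), whose sign-selection argument for weights we adapt to edges. Conmy et al. (2023) already use scrambled networks as a control. Méloux et al. (2025) and Chen et al. (2026) show that faithful circuits are not unique, which leaves open whether they all reflect learning. Makelov et al. (2024) show that subspace patching can activate dormant pathways. Sutter et al. (2025) prove that unrestricted nonlinear alignment maps can match a network to any algorithm. Our circuits use only binary edge masks, and their variables are read along one fixed direction.

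**Strong lottery tickets.** Weight pruning makes random networks universal (Malach et al., 2020; Pensia et al., 2020), including transformers without normalisation (Otsuka et al., 2026). Structured pruning has both positive results (da Cunha et al., 2023) and lower bounds (Ferré et al., 2026). Liu et al. (2026) prove a different form of universality for frozen random transformers, without masks. None of these results concerns patching. Selecting random units so that their average is a chosen function is a random-features idea (Rahimi & Recht, 2008), and our edge scores are virtual weights in the sense of Elhage et al. (2021).

**The transformer.** There are $L$ layers of width $d$. Each has $H$ heads of dimension $h=d/H$, followed by an MLP. A prompt $w\in[V]^T$, $T\ge2$, begins with a start token that occurs nowhere else. Position $t$ is embedded as $x_t=e_{w_t}+p_t$, where the token and position vectors are orthonormal. We assume $d>V+T$ and fix a unit vector $e_0$ orthogonal to all of them.

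A head has query, key and value ports, and an MLP has one port. Each port normalises its input to $y=\mathrm N(z)=z/\sqrt{\|z\|^2+\varepsilon_0}$, with $0<\varepsilon_0\le1$. The outputs are
$$
o_t^{\rm head}=\frac{W_OW_V}{d\sqrt L}\sum_{s\le t}\pi_{ts}\,y^V_s,\qquad
\pi_{t\cdot}=\operatorname*{softmax}_{s\le t}\frac{\langle W_Qy_t^Q,W_Ky_s^K\rangle}{\sqrt h},\qquad
o_t^{\rm MLP}=\frac{W_2\,\phi(W_1y_t)}{d\sqrt L}.\tag{1}
$$
Here $W_Q,W_K,W_V,W_O^\top\in\mathbb R^{h\times d}$ and $W_1,W_2^\top\in\mathbb R^{4d\times d}$. The activation $\phi$ is 2-Lipschitz with $\phi(0)=0$. At initialisation all entries are independent standard Gaussians. This is the usual variance-$1/d$ initialisation, with the residual stream measured in units of $\sqrt d$ and branches scaled by $L^{-1/2}$ (Radford et al., 2019; Yang et al., 2024).

**Circuits and ablations.** The edge set $E$ joins the embedding and each component to every downstream port, including an output port. Thus $|E|\asymp(LH)^2$. A port receives the sum of its incoming edges, and a circuit is a mask $m\in\{0,1\}^E$.

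A *scenario* is a prompt $w$ together with a measure $\nu$ on prompts, which is either zero or a probability measure. A retained edge from component $j$ carries its current output $o_j$. An ablated edge carries the reference value
$$\bar o_j=\int o_j^{\rm full}(\tilde w)\,d\nu(\tilde w),$$
computed in the unablated model. An ablated embedding edge carries $\bar x=\int x(\tilde w)\,d\nu$. Zero, mean and interchange ablation correspond to $\nu=0$, a data distribution and a point mass.

The *deviation* of $j$ is $\Delta_j=o_j-\bar o_j$. We write $z_m$ for the input to the output port at position $T$, and $z_\emptyset$ and $z^{\rm full}(w)$ for its values under the empty and full masks. A scenario is *separated* if $\nu(\{w\})\le1/2$. Some such condition is needed, because patching a prompt with itself makes all masks equivalent.

## 3 Constructing lottery circuits from edges

**Programs.** A *program* is a Boolean network of NOR gates of fan-in one or two. Its inputs are the indicators $\mathbf 1\{w_s=a\}$ for $s\ge2$ and non-start tokens $a$. It has one output gate per label, and on each prompt exactly one of these, $g(w)$, is true. Each label $l$ has a prescribed unit vector $u_l$, such as its unembedding direction. The program has *size* $S$ if $S$ bounds $V$, $T$, $1/\varepsilon_0$ and the number of wires.

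A mask *runs the program* in a scenario if both of the following hold.

- Each wire has its own set of heads, the same in all scenarios. Their total deviation at position $T$ has $e_0$-coordinate at least $S$ if the wire is true, and in $[-1,1]$ if it is false.
- The vector $z_m-z_\emptyset$ is within $1/S$ of $\gamma u_{g(w)}$ for some $\gamma\ge S$.

If the $u_l$ are orthonormal and $\|z_\emptyset\|\le S/4$, the circuit therefore ranks $g(w)$ first among the labels.

**Theorem 1 (every program is an edge circuit).** *There are absolute constants $c_0<C_0$ with the following property. Fix a program of size $S$ and a set $\Omega$ of at most $e^S$ separated scenarios. Suppose that*
$$\min\{d,\ L,\ LH/\sqrt d\}\ge S^{C_0}.\tag{2}$$
*Then an explicit mask with at most $S^{c_0}LH\sqrt d$ edges runs the program in every scenario of $\Omega$, with probability at least $1-e^{-S}$ over the initialisation. It uses only heads in the first $L/S$ layers. The later layers may have arbitrary weights.*

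If $S\ge2T\log V+2$, then $\Omega$ can contain every separated scenario for zero ablation, interchange ablation and mean ablation over a fixed distribution. The mask is computed from signs of weight products and uses no task examples. It changes no weight, so there is no pruning trace to conceal.

**Edge selection before cancellation.** Let $A=(hd)^{-1/2}W_OW_V$ for each head. To read a direction $v$ and write a direction $u$, take $n$ *source* heads, and use all heads in $k$ later layers as *relays*. Keep the edge from source $i$ to the value port of relay $j$ exactly when
$$\chi_i\,\langle u,A_jA_iv\rangle>0,\tag{3}$$
where the sign $\chi_i$ depends on the source's query and key matrices. Each retained edge contributes about $1/(LH\sqrt d)$ along $u$, and these contributions have the same sign. The gain is therefore of order $nk/(L\sqrt d)$, while contributions in other directions cancel. When $k$ is a small fraction of $L$, a multiple of $\sqrt d$ sources suffices.

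**Computing against a reference.** Patching adds unknown reference terms to every signal. We cancel them by pairing groups of heads with opposite gains. The circuit first detects that the prompt differs from its reference and turns this difference into a positive flag. It then uses the flag as a query to read the whole prompt, including positions where prompt and reference agree. Normalisation supplies the nonlinearity for the gates.

**The threshold.** The last condition in (2) says that $|E|$ exceeds $d$ by a factor depending only on the program. This dependence on $d$ cannot be improved.

**Theorem 2 (no large margins below the threshold).** *Fix finite sets $\Omega$ of scenarios and $U$ of unit vectors, a budget $1\le s_E\le|E|$ and $\delta\in(0,1)$. Suppose that*
$$\mathcal B=s_E\log(e|E|/s_E)+\log(2|\Omega||U|/\delta)\le d.$$
*With probability at least $1-\delta$ at initialisation, every mask that has at most $s_E$ edges and ablates the direct embedding-to-output edge satisfies*
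$$|\langle u,z_m-z_\emptyset\rangle|\le C\sqrt{\mathcal B/d}$$
*for all $u\in U$ and all scenarios in $\Omega$, where $C$ is absolute.*

The direct edge only adds the known vector $x_T-\bar x_T$. Taking $s_E=|E|$ shows that, for a fixed task, no mask runs the program when $|E|=o(d)$. At fixed head dimension, however, $|E|$ grows like $L^2d^2$. Widening such a model moves it above the threshold.

## 4 From random weights to trained models

Call a network *$\rho$-trained* if every matrix is within $\rho\sqrt d$ of its initial value in operator norm. Initial matrices have norm of order $\sqrt d$, so $\rho$ is a relative change. The updates may depend arbitrarily on the data and the initialisation.

This condition allows the network's function to change substantially. Depth-μP prescribes relative updates of order $L^{-1/2}$, so that $L$ branches of size $L^{-1/2}$ accumulate an order-one learned effect (Yang et al., 2024; Dey et al., 2025). Our results allow much larger updates. We assume $L\ge3$.

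**Theorem 3 (programs survive training).** *There are absolute constants $c_1,C_1$ with the following property. Fix a program of size $S$ and suppose that $\rho+L^{-1/6}\le(Sd\log L)^{-C_1}$. There is a mask with at most $S^{c_1}dHL$ edges, computed from the initial weights alone, such that with probability at least $1-e^{-S}$ it runs the program in every $\rho$-trained network and every separated scenario.*

Finding a given algorithm inside such a model therefore does not show that the model learned it. One might hope that asking for the *smallest* faithful circuit excludes these constructions. The next theorem shows that minimality has the opposite effect.

A mask is *$\varepsilon$-faithful* in a scenario if $\|z_m-z^{\rm full}(w)\|\le\varepsilon$. To *rewind* a circuit, run it with all weights reset to initialisation, keeping the cached reference values. This adapts the re-initialisation test of Zhang et al. (2022). Under zero ablation, the rewound circuit is simply a circuit of the untrained network.

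**Theorem 4 (the sparsest faithful circuits are lottery circuits).** *Fix $V,T,\varepsilon_0$ and $R$. There are a constant $A_*$ depending only on these and an absolute constant $C_2$ with the following property. Put $\Lambda=A_*(d\log L)^{C_2}$ and suppose that $\Lambda^2(\rho+L^{-1/6})\le\varepsilon\le1$. With probability at least $1-1/L$, every $\rho$-trained network with $\max_w\|z^{\rm full}(w)\|\le R$ satisfies:*

*(a) Some mask with at most $A_*\sqrt{dHL}$ edges is $\varepsilon$-faithful in every scenario.*

*(b) Rewinding any mask with $s_E$ edges moves its output by at most $\Lambda s_E(\rho L^{-1/2}+L^{-1})$.*

*(c) For any family of scenarios, every $\varepsilon$-faithful mask with the fewest edges remains $2\varepsilon$-faithful to the trained network after rewinding.*

At fixed width and $\rho=O(L^{-1/2})$, faithfulness costs $O(\sqrt L)$ edges. A circuit that relies on its learned updates needs order $L$ edges, up to logarithms. A search that minimises size must therefore return a circuit whose mask encodes the learned function.

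## 5 Conclusion

Edge masks can construct arbitrary mechanisms from intact random heads under each of the three common ablations. For a fixed program, this ability appears when the number of available edges passes the width. In deep models whose learning is spread thinly across layers, the sparsest faithful circuits are constructions of this kind. Faithfulness, minimality and interpretable internal variables therefore do not establish provenance. Theorem 2 and the rewinding test provide two checks that bear on it directly.

## A Blocks and programs

The letters $c,C$ denote positive absolute constants that may change from line to line. Put $\lambda=(2+\varepsilon_0)^{-1/2}$, so that $\mathrm N(x_t)=\lambda x_t$. Both $\mathrm N$ and $z\mapsto(\|z\|^2+\varepsilon_0)^{-1/2}$ are $S$-Lipschitz.

### A.1 Blocks

A *block* is specified by:

- unit vectors $u,v$ and a gain $\Gamma$;
- a sign rule $\chi\in\{\pm1\}$, which is a function of a head's $W_Q,W_K$ and possibly a private coin;
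- for each of the three ports, a set of earlier blocks to read, and whether the embedding edge is kept.

A block produces a *register* $B=(B_t)_{t\le T}$. Its port inputs are $x$ or $\bar x$, plus the registers it reads. Let $y$ denote their normalised values. Averaging over a fresh head, define
$$\Psi_t(y)=\mathbb E\Big[\chi\sum_{s\le t}\pi_{ts}(y)\langle v,y_s^V\rangle\Big],\qquad \bar\Psi_t=\int\Psi_t(\lambda x(\tilde w))\,d\nu .$$
The functions $\Psi_t$ and $\mathbb E\pi_{ts}$ are $O(T)$-Lipschitz in $y$. Indeed, the $L^2$ change in a logit is at most the change in its query plus the change in its key, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$.

A list of blocks is *$\zeta$-accurate* if every register satisfies
$$\Big\|B_t-\Gamma u\sum_{s\le t}P_{ts}\big(\Psi_s(y)-\bar\Psi_s\big)\Big\|\le\zeta\qquad(t\le T).\tag{4}$$
The matrix $P$ is common to all blocks and is either the identity or $\mathbb E\pi(\lambda x)$. A negative gain is obtained by negating $u$. Appendix B realises each register as the total deviation of a set of heads.

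### A.2 Reading a position

**Lemma 5.** *Suppose the keys are $y^K=\lambda x$. Then $\mathbb E\pi_{TT}\ge c/T$. Let $\chi=\operatorname{sign}\langle W_Qq,W_Kp_s\rangle$, where $q$ is a unit vector and $s\ge2$. If $y_t^Q\perp q$, then $\Psi_t=0$. If $\langle y_T^Q,q\rangle\ge1/2$, then*
$$\Psi_T=\sum_{s'}\omega_{s'}\langle v,y_s^V-y_{s'}^V\rangle,\qquad \omega_{s'}\ge0,\quad\omega_1\ge c/T^2,\tag{5}$$
*where the coefficients $\omega_{s'}$ do not depend on $y^V$.*

*Proof.* If $y_t^Q\perp q$, then $W_Qq$ is symmetric and independent of $(W_K,\pi_{t\cdot})$. Hence $\Psi_t=0$.

For (5), let $\hat y$ be the direction of $y_T^Q$, and put $\mathbf q=W_Q\hat y$ and $\mathbf k=W_Kp_s$. The vector $\mathbf k$ enters only the logit of position $s$, through the summand
$$\ell=\lambda\|y_T^Q\|h^{-1/2}\langle\mathbf q,\mathbf k\rangle .$$
The derivative of $\sum_{s'}\pi_{Ts'}\langle v,y^V_{s'}\rangle$ with respect to this summand is $\sum_{s'}\pi_{Ts}\pi_{Ts'}\langle v,y_s^V-y_{s'}^V\rangle$.

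The vector $W_Qq$ equals $\langle q,\hat y\rangle\mathbf q$ plus an independent isotropic Gaussian of coordinate variance at most one, and $\langle q,\hat y\rangle\ge1/2$. So $\bar\chi=\mathbb E[\chi\mid\mathbf q,W_K]$ depends only on $(\mathbf q,\mathbf k)$, is odd in $\mathbf k$, and has the sign of $\ell$. Moreover $|\bar\chi|\ge c$ whenever $|\langle\mathbf q,\mathbf k\rangle|\ge\|\mathbf k\|$. Averaging over $\pm\mathbf k$ gives (5) with
$$\omega_{s'}=\tfrac12\,\mathbb E\Big[|\bar\chi|\int_{-|\ell|}^{|\ell|}\pi_{Ts}(\ell')\pi_{Ts'}(\ell')\,d\ell'\Big].$$

Consider the three events $|\langle\mathbf q,\mathbf k\rangle|\ge\|\mathbf k\|$, $\|\mathbf k\|\ge\sqrt h/2$ and $\|\mathbf q\|\le10\sqrt h$. The first two are independent, with probabilities at least $0.3$ and $3/16$, the latter by Paley–Zygmund. The third fails with probability at most $0.01$. Their intersection thus has probability at least $0.04$, and on it $|\ell|\ge1/8$.

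Fix such $\mathbf q,\mathbf k$ and any $|\ell'|\le1/8$. All logits are then Gaussian with bounded means and variances. The quantity $1/(\pi_{Ts}\pi_{T1})$ is a sum of $T^2$ exponentials of signed sums of four logits, so its mean is at most $CT^2$. Jensen's inequality gives $\omega_1\ge c/T^2$. The same argument applied to $1/\pi_{TT}$, on the event $\|\mathbf q\|\le10\sqrt h$, gives the first claim. ∎

### A.3 Compiling a program

**Proposition 6.** *For every program of size $S$ there is a list of $S^{O(1)}$ blocks, with $1\le|\Gamma|\le S^{O(1)}$, and a tolerance $\zeta=S^{-O(1)}$ with the following property. In any separated scenario in which the list is $\zeta$-accurate, sums of its registers give the wire values and the output required in §3.*

*Proof.* Unless stated otherwise, $u=e_0$ and every port receives the clean embedding. We first take $\zeta=0$. Every internal register below then vanishes before position $T$ and equals $be_0$ at $T$, and we identify it with the scalar $b$. Put
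$$\mathsf n(b)=(2+\varepsilon_0+b^2)^{-1/2},\qquad\mathsf s(b)=b\,\mathsf n(b),\qquad\kappa=P_{TT}\,\mathbb E\pi_{TT}(\lambda x)\in[c/T^2,1].$$
We use two operations, both with $\chi=1$.

- **(O)** A block with $v=e_0$ whose value port reads $b$ has $\bar\Psi=0$. It produces $\Gamma\kappa\,\mathsf s(b)$.
- **(E)** Take two blocks with $v=p_T$ and opposite gains, whose value ports read $b$ and $b'$. Their reference terms cancel, so together they produce $\Gamma\kappa(\mathsf n(b)-\mathsf n(b'))$.

The formula in (E), and the vanishing of its output before $T$, remain true if the inputs contain arbitrary multiples of $e_0$ at earlier positions. This is because those positions have no $p_T$ component.

We have $\mathsf n(b)\le1/|b|$ and $1-|\mathsf s(b)|\le2/b^2$. The function $\mathsf n(0)-\mathsf n(b)$ increases with $|b|$, and lies between $b^2/16$ and $b^2/4$ when $|b|\le1$. Let $\vartheta=c/T^4$ with $c$ small enough, and let $K=1024S^2\vartheta^{-3}$.

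*Step 1: detect a difference.* For each $s\ge2$ and non-start token $a$, take two blocks as in Lemma 5, with $q=p_T$, $v=e_a$ and gains $\pm1$. In the second block, ablate the embedding edge into the value port. The reference terms cancel, and the pair produces
$$D_{s,a}=P_{TT}\sum_{s'}\omega_{s'}(f_s-f_{s'}),\qquad f_{s'}=\langle e_a,\mathrm N(x_{s'})-\mathrm N(\bar x_{s'})\rangle,\qquad f_1=0.$$

Some pair $(s,a)$ has $f_s\ge c/T$. This is immediate if $\nu=0$. Otherwise, separation and a union bound give an $s\ge2$ with $\beta:=\nu\{\tilde w_s=w_s\}\le1-1/(2T)$. For $a=w_s$,
$$\langle e_a,\mathrm N(\bar x_s)\rangle\le\beta(1+\beta^2+\varepsilon_0)^{-1/2}\le\lambda-c/T.$$
Keep this $a$ and choose $s$ to maximise $f_s$. Every term of $D_{s,a}$ is then nonnegative, and the term $s'=1$ gives $D_{s,a}\ge\vartheta$.

*Step 2: make a flag.* Apply (E) to each pair $(0,D_{s,a})$ with gain $32K\vartheta^{-3}$. All results are nonnegative, so their sum $F$ is at least $2K$.

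*Step 3: read the prompt.* For each $(s,a)$, take a block as in Lemma 5 with $q=e_0$ and $v=e_a$, whose query port reads $F$. Reference queries are orthogonal to $e_0$, so $\bar\Psi=0$. By (5), the result per unit gain, $R_{s,a}$, is at least $\vartheta$ if $w_s=a$ and at most $0$ otherwise. Using (O), form
$$b=6K\vartheta^{-2}R_{s,a}-4K\vartheta^{-1}\kappa\,\mathsf s(F).$$
Then $b\ge2K$ if $w_s=a$, and $b\le-2K$ otherwise. Two further (O) blocks give the input wire
$$2K\vartheta^{-1}\kappa\big(\mathsf s(b)+\mathsf s(F)\big).$$
It is at least $2K$ when true, and at most $1/(K\vartheta)\le1/2$ in absolute value when false.

*Step 4: evaluate a gate.* Suppose only that $F\ge K$, that true inputs are at least $K$, and that false inputs lie in $[-1,1]$. Let $b$ be the sum of the inputs, and use (E) to form $\iota=\kappa(\mathsf n(b)-\mathsf n(F))$. If all inputs are false, then $|b|\le2$ and $\iota\ge\vartheta/4$. Otherwise $b\ge K-1$ and $|\iota|\le2/K$.

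The gate's wire is given by a second use of (E):
$$512K\vartheta^{-3}\kappa\big(\mathsf n(0)-\mathsf n(\iota)\big).$$
It is at least $2K$ in the first case and lies in $[0,1/(2S^2)]$ in the second. This is NOR.

*Step 5: write the answer.* For each label $l$, duplicate the last pair of blocks of its output gate with $u=u_l$. Connect only these copies to the output port.

Now let $\zeta>0$. Steps 1–3 have bounded depth, and all gains, fan-ins and Lipschitz constants are $S^{O(1)}$. Their registers are therefore within $S^{O(1)}\zeta$ of the values above.

By (4), every internal register is within $\zeta$ of a multiple of $e_0$ at each position. Steps 4–5 use only (E), which ignores such multiples before position $T$. So each gate is within $S^{O(1)}\zeta$ of the value computed from the $e_0$-coordinates of its *actual* inputs at $T$. Choose $\zeta$ so that all these errors are at most $1/(2S^2)$. The hypotheses of Step 4 then hold at every gate by induction. The at most $S$ output pairs have total error at most $1/S$. ∎

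## B Theory: full statements and proofs

### B.1 Moment bounds and the baseline

Write $X\prec\xi$ if $(\mathbb E\|X\|^p)^{1/p}\le(pS)^C\xi$ for all $p\ge2$. This relation is preserved by sums, averages over $\nu$ and products of boundedly many factors. We use two standard facts.

- For Hilbert-space martingale differences and $p\ge2$, $\|\sum X_j\|_{L^p}\le(p-1)(\sum\|X_j\|_{L^p}^2)^{1/2}$ (Burkholder, 1988).
- An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).

Reveal the components one at a time in layer order, and call the weights revealed before $j$ its *past*. Put $\sigma=(LH)^{-1/2}$, so that a head outputs $\sigma A\sum_s\pi_{ts}y_s^V$.

For a unit vector $u$, the vector $\alpha=A^\top u$ is distributed as $\varrho G/\sqrt d$. Here $G$ is a standard Gaussian vector and $h\varrho^2$ is an independent chi-squared variable with $h$ degrees of freedom. For fixed $\beta\ne0$, fixed $y$ and unit $v$, rotation invariance gives
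$$\mathbb E\big[\mathbf 1\{\langle\alpha,\beta\rangle>0\}\,\alpha\big]=\frac{\mu}{\sqrt d}\frac{\beta}{\|\beta\|},\qquad
\mathbb E\Big\langle\frac{Av}{\|Av\|},Ay\Big\rangle=\mu'\langle v,y\rangle,\tag{6}$$
where $\mu=\mathbb E[\varrho G_1]_+$ and $\mu'=\mathbb E\|Av\|$ lie in $[0.3,1]$.

Under any mask, the input to a port of $j$ is
$$(x\text{ or }\bar x)+r_j+\sum_{i\text{ retained at this port}}\Delta_i,\qquad r_j=\sum_{i\text{ upstream of }j}\bar o_i.\tag{7}$$
At initialisation, the outputs in an unablated run are martingale differences. They are $\prec\sigma$ for heads and $\prec L^{-1/2}$ for MLPs. Any fixed sum of them within the first $\eta^2L$ layers is therefore $\prec\eta$. The same holds for reference values, so $r_j\prec\eta$ in those layers.

### B.2 Realising a block with sources and relays

Give a block $2k$ consecutive layers, placed after all blocks that it reads. Choose $n$ source heads in the first $k$ layers and wire each one as the block specifies. All $kH$ heads in the last $k$ layers are relays. Each relay keeps its three embedding edges and the value edges selected by (3). The register $B$ is the total deviation of the relays.

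**Lemma 7.** *Suppose the block lies in the first $\eta^2L$ layers, where $\eta\le1$, and that $n\le\min\{d,kH\}$. Put*
$$\Gamma=\lambda\mu\mu'\frac{nk}{L\sqrt d},\qquad P=\mathbb E\pi(\lambda x).$$
*In any fixed scenario, the left side of (4) is $\prec(1+\Gamma)(\eta+n^{-1/2}+k^{-1/2})$.*

*Proof.* Put $\beta_i=\chi_iA_iv/\|A_iv\|$ and $\alpha_j=A_j^\top u$. Rule (3) then reads $\langle\alpha_j,\beta_i\rangle>0$. Note that $\sigma^2nkH/\sqrt d\asymp\Gamma$ and $\sigma\sqrt n\le\sigma\sqrt{kH}\le\eta$.

*Sources.* The inputs of source $i$ are determined by its past. By (7), they differ from the block's inputs by $r_i\prec\eta$. In a reference run, they differ from the embedding by $\prec\eta$. The second identity in (6) and the Lipschitz bound on $\Psi$ show that $\langle\beta_i,\Delta_{i,s}\rangle/\sigma$ has conditional mean $\mu'(\Psi_s(y)-\bar\Psi_s)$, up to an error $\prec\eta$. This variable is also $\prec1$. The martingale inequality gives
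$$\frac1{\sigma n}\sum_i\langle\beta_i,\Delta_{i,s}\rangle-\mu'\big(\Psi_s(y)-\bar\Psi_s\big)\prec\eta+n^{-1/2}.\tag{8}$$

Next, $\Delta_{i,s}=\sigma d^{-1/2}W_O^{(i)}\xi_i$, where $\xi_i\prec1$ and $W_O^{(i)}$ is independent of $\xi_i$ and the past. For fixed $s$ we may therefore write $\Delta_{i,s}=\sigma d^{-1/2}\|\xi_i\|G_i$, with independent standard Gaussian vectors $G_i$. Since $n\le d$, the matrix with columns $G_i$ has norm $\prec\sqrt d$. Hence, uniformly over subsets $I$ of the sources,
$$\max_I\Big\|\sum_{i\in I}\Delta_{i,s}\Big\|\prec\sigma\sqrt n.\tag{9}$$

*Relay inputs.* The relays' reference values sum to $\prec\eta$, so it suffices to analyse their outputs. At position $s$, the value input of relay $j$ is $z+D$, where
$$z=x_s+r_{j,s},\qquad D=\sum_i\mathbf 1\{\langle\alpha_j,\beta_i\rangle>0\}\Delta_{i,s}.$$
The relay's attention weights $\pi^{(j)}$ depend only on its past and on its own $W_Q,W_K$.

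*Directions orthogonal to $u$.* The matrix $(I-uu^\top)W_O^{(j)}$ is independent of the past, $\pi^{(j)}$, $W_V^{(j)}$ and $\alpha_j$. The parts of the relay outputs orthogonal to $u$ are therefore martingale differences.

The vector $D$ lies in a subspace of dimension at most $n$ that is determined by the past. On this subspace $W_V^{(j)}$ has norm $\prec\sqrt h+\sqrt n$. With (9), this gives
$$h^{-1/2}W_V^{(j)}\mathrm N(z+D)\prec1+\sigma n/\sqrt h.$$
Using $Hh=d$, the martingale is
$$\prec\sigma\sqrt{kH}\,(1+\sigma n/\sqrt h)\le\eta+C\Gamma/\sqrt k .$$

*The direction $u$.* We must sum $\sigma\pi^{(j)}_{ts}\langle\alpha_j,\mathrm N(z+D)\rangle$ over $j$ and $s$. Write $\lambda(z)=(\|z\|^2+\varepsilon_0)^{-1/2}$. Then
$$\langle\alpha_j,\mathrm N(z+D)\rangle=\langle\alpha_j,\mathrm N(z)\rangle+\lambda\langle\alpha_j,D\rangle+\big(\lambda(z+D)-\lambda(z)\big)\langle\alpha_j,z\rangle+\big(\lambda(z+D)-\lambda\big)\langle\alpha_j,D\rangle.$$
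Since $\alpha_j$ is independent of the past,
$$\langle\alpha_j,z\rangle\prec d^{-1/2},\qquad|\langle\alpha_j,D\rangle|\le\sum_i|\langle\alpha_j,\Delta_{i,s}\rangle|\prec\sigma n/\sqrt d.$$
The first of the four terms contributes a martingale that is $\prec\eta$. By (9) and the triangle inequality over $j$, the third contributes $\prec\Gamma n^{-1/2}$ and the fourth contributes $\prec\Gamma\eta$.

For the second term, (6) gives
$$\mathbb E\big[\pi^{(j)}_{ts}\langle\alpha_j,D\rangle\mid\text{past}\big]=\mathbb E[\pi^{(j)}_{ts}\mid\text{past}]\cdot\frac{\mu}{\sqrt d}\sum_i\langle\beta_i,\Delta_{i,s}\rangle .$$
The first factor is $P_{ts}$ up to an error $\prec\eta$. Fluctuations about the conditional mean contribute a martingale that is $\prec\Gamma/\sqrt{kH}$. Multiplying by $\lambda\sigma$, summing over the $kH$ relays and substituting (8) proves the lemma. ∎

*Proof of Theorem 1.* Take the $M=S^{O(1)}$ blocks and the tolerance $\zeta$ from Proposition 6. Put $k=\lfloor L/S^{C'}\rfloor$ and $\eta^2=2Mk/L$. For each block, choose the integer $n$ that brings the gain in Lemma 7 closest to the required one. Then
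$$n\asymp|\Gamma|S^{C'}\sqrt d,$$
and rounding changes the gain by at most $S^{-C'}$. We have $n\le\min\{d,kH\}$ and $k\ge S^{C'}$ once $C_0$ is large enough in terms of $C'$.

Apply Lemma 7 and Markov's inequality with $p=S^{O(1)}$, and take a union bound over blocks, positions and scenarios. With probability at least $1-e^{-S}$, every error in (4) is at most $S^{O(1)-C'/2}$, where the $O(1)$ does not depend on $C'$. For large $C'$ this is at most $\zeta$, and $2Mk\le L/S$. Proposition 6 then applies.

The edges inside one block, or between any two blocks, number at most $S^{O(1)}LH\sqrt d$, because $nk\asymp|\Gamma|L\sqrt d$. The same bound covers the embedding and output edges. Finally, $z_m-z_\emptyset$ is a sum of relay deviations, so it does not involve later layers. ∎

### B.3 The lower bound

*Proof of Theorem 2.* Fix a mask, a scenario and $u$. The quantity to be bounded is the sum of $\langle u,\Delta_j\rangle$ over the components connected to the output.

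For a head, $\Delta_j=W_OW_V\xi/(d\sqrt L)$, where $\|\xi\|\le2$ and $\xi$ is determined by the past and $W_Q,W_K$. Given these, $\langle u,\Delta_j\rangle$ is $\|\xi\|/(d\sqrt L)$ times an inner product of two independent standard Gaussian vectors in $\mathbb R^h$. For $|\theta|\le cd$, its moment generating function is
$$\big(1-\theta^2\|\xi\|^2/(d^2L)\big)^{-h/2}\le\exp\big(C\theta^2h/(d^2L)\big).$$

For an MLP, condition on the past and $W_1$. Then $\langle u,\Delta_j\rangle$ is a centred Gaussian with variance at most $16\|W_1\|^2/(d^2L)$. The Gaussian norm bound gives a moment generating function at most $\exp(C\theta^2/(dL))$ in the same range of $\theta$.

Multiplying these conditional bounds over at most $LH$ heads and $L$ MLPs gives $\exp(C\theta^2/d)$. Since $\mathcal B\le d$, we may take $\theta=\pm c\sqrt{\mathcal Bd}$. The sum then exceeds $C\sqrt{\mathcal B/d}$ in absolute value with probability at most $2e^{-\mathcal B}$. There are at most $(e|E|/s_E)^{s_E}$ masks, and a union bound finishes the proof. ∎

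### B.4 Blocks that survive training

We now realise a block without relays. Give it $k$ layers. Select each head in them whose *initial* weights satisfy $\chi\langle u,Av\rangle>0$, and wire it as the block specifies. The register is the total deviation of the selected heads.

The part of $W_O$ orthogonal to $u$ is independent of this selection. So by (6), on a fixed normalised input $y$, the total initial output of the selected heads has mean
$$\Gamma u\,\Psi(y),\qquad\Gamma=\mu\sigma kH/\sqrt d=\mu k/\sqrt{hL}.\tag{10}$$

**Lemma 8.** *Suppose the block lies in the first $L_0$ layers and $\rho\le1$. With probability at least $1-\delta$, it satisfies (4) with $P=I$ and*
$$\zeta=\big(Sd\log(L/\delta)\big)^{O(1)}\big(1+L_0/\sqrt L\big)^2\big(\rho+L^{-1/6}\big),$$
*simultaneously for all $\rho$-trained networks, all scenarios and all values of the registers it reads.*

*Proof.* Let $Q$ denote a factor $(Sd\log(L/\delta))^{O(1)}$ that may change between occurrences. With probability at least $1-\delta/2$, all initial matrices have norm at most $Q$. By (1), the following then holds for every component of every $\rho$-trained network.

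$(\ast)$ Its output is bounded by $Q/\sqrt L$, is $Q/\sqrt L$-Lipschitz in its inputs, and differs from the initial component's output on the same inputs by at most $Q\rho/\sqrt L$.

*A uniform law of large numbers.* Fix $k'$ layers and a normalised input $y$. Sum the initial outputs on $y$ of all components in these layers, or of the selected heads only. The summands are independent, so the centred sum is $\prec\sqrt{k'/L}$.

Normalised inputs have a $1/L$-net of size at most $(3L)^{3dT}$. Markov's inequality with $p\asymp dT\log(L/\delta)$ and the Lipschitz bounds show that the centred sum is at most $Q\sqrt{k'/L}$ for all $y$. With probability at least $1-\delta/2$, this holds for the block and for each window in a partition of the layers into consecutive windows of length $k'=\lceil L^{1/3}\rceil$.

*The trained baseline stays small.* Consider an unablated run of a $\rho$-trained network. By $(\ast)$, the stream moves by at most $Qk'/\sqrt L$ within a window. Replace each component in the window by its initial version, evaluated at the stream's value at the start of the window. For each fixed input the resulting sum has mean zero, so the uniform bound applies to it. The net movement across the window is thus at most
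$$Q\sqrt{k'/L}+\frac{Qk'}{\sqrt L}\Big(\frac{k'}{\sqrt L}+\rho\Big)\le\frac{Qk'}{\sqrt L}\big(L^{-1/6}+\rho\big).$$
Sum over windows, allowing $QL^{-1/6}$ for an incomplete last one. Throughout the first $L_0$ layers, the stream stays within
$$r_*=Q(1+L_0/\sqrt L)(\rho+L^{-1/6})$$
of the embedding. Averaging over $\nu$ gives $\|r_j\|\le r_*$.

*The register.* In each selected head, replace the trained weights by the initial ones and remove the baseline displacement. Do this in the circuit run and in every reference run. By $(\ast)$ and (7), the total change is at most $Q(k/\sqrt L)(\rho+r_*)$. The uniform bound and (10) then give $\Gamma u(\Psi(y)-\bar\Psi)$, with a further error $Q\sqrt{k/L}\le Q(1+L_0/\sqrt L)L^{-1/4}$. ∎

*Proof of Theorem 3.* Realise the blocks of Proposition 6 in this way. By (10), they occupy $L_0\le S^{O(1)}\sqrt{hL}$ layers, and rounding $k$ changes each gain by at most $L^{-1/2}$. Apply Lemma 8 to each of the $M$ blocks with $\delta=e^{-S}/M$. For large $C_1$ we have $L_0\le L$, and all errors are below the tolerance of Proposition 6. The number of edges is $O((L_0H)^2)\le S^{O(1)}dHL$. ∎

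### B.5 Sparsest faithful circuits

*Proof of Theorem 4.* Take $S=\max\{V,T,1/\varepsilon_0\}$. We first construct one block that recognises each prompt.

Let $\pi(w)=\pi_{T1}(\lambda x(w))$ be a random head's attention from the last position to the start token. Let $\mathcal K_{ww'}=\mathbb E[\pi(w)\pi(w')]$. The variables $\pi(w)$ are bounded continuous functions of the bilinear form $h^{-1/2}\langle W_Q\,\cdot,W_K\,\cdot\rangle$ on the span of the token and position vectors. The law of this form depends on $d$ and $H$ only through $h$. Its support contains every rank-one form, and it converges to a standard Gaussian form as $h\to\infty$.

Suppose $\sum_wc_w\pi(w)=0$ almost surely, for some $h$ or in the limit. Then the identity holds at every form $\lambda^{-2}\langle p_T,\cdot\rangle\langle\ell,\cdot\rangle$. Choose $\ell$ so that $e^{\langle\ell,e_a\rangle}=a$ for each token and $e^{\langle\ell,p_s\rangle}=(V+1)^s$ for $s\ge2$. Leaving $\langle\ell,p_1\rangle$ free gives
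$$\pi(w)=\frac{b}{b+\sum_{s\ge2}w_s(V+1)^s},\qquad b>0\text{ arbitrary}.$$
These rational functions have distinct poles, so every $c_w$ vanishes. Hence $\mathcal K$ is positive definite for every $h$ and in the limit. The absolute row sums of $\mathcal K^{-1}$ are therefore bounded by some $A_0=A_0(V,T,\varepsilon_0)$.

For each prompt $w_0$, take $v=p_1$ and a random sign $\chi$ whose conditional mean given $W_Q,W_K$ is
$$A_0^{-1}\sum_{w'}(\mathcal K^{-1})_{w_0w'}\,\pi(w')\in[-1,1].$$
With all ports reading only the embedding, this block has $\Psi_T(\lambda x(w))=(\lambda/A_0)\mathbf 1\{w=w_0\}$.

*(a)* We want block $w_0$ to have $\Gamma u=(A_0/\lambda)z^{\rm full}(w_0)$. This vector depends on training, so we prepare for every possible value. Reserve $O(A_0R\sqrt{hL})$ layers for each block. Apply Lemma 8 with a union bound over the prompts and over a $1/L$-net of the ball of radius $A_0R/\lambda$. This requires only $\log(1/\delta)=O(d\log L)$, with a constant depending on $V,T,\varepsilon_0,R$. The hypothesis on $L$ leaves room for all blocks.

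Given a trained network, use the nearest net points and connect all selected heads to the output. Up to an error at most $\Lambda(\rho+L^{-1/6})$,
$$z_m=z_\emptyset+\sum_{w_0}z^{\rm full}(w_0)\big(\mathbf 1\{w=w_0\}-\nu(\{w_0\})\big)=z^{\rm full}(w),$$
because $z_\emptyset=\int z^{\rm full}\,d\nu$. Each selected head uses four edges, so the mask has at most $A_*\sqrt{dHL}$ edges.

*(b)* Work on the event where $(\ast)$ holds. Rewinding leaves embedding edges and ablated edges unchanged. It changes the value on any other edge by at most $2Q/\sqrt L$. If component $j$ has $n_j$ retained incoming edges, its output therefore changes by at most
$$\frac{Q}{\sqrt L}\Big(\rho+\frac{2Qn_j}{\sqrt L}\Big).$$
At most $s_E$ components are connected to the output, and $\sum_jn_j\le s_E$. Summing proves (b).

*(c)* By (a), a sparsest $\varepsilon$-faithful mask has $s_E\le A_*d\sqrt L\le\Lambda\sqrt L$. By (b), rewinding moves its output by at most $\Lambda^2(\rho+L^{-1/2})\le\varepsilon$. ∎

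### B.6 Scope of the guarantees

The results assume orthonormal embeddings and $L^{-1/2}$ branch scaling. The experiments of Anonymous (2027) use pretrained embeddings and no depth scaling. Our exponents are not optimised, so the theorems make no numerical prediction for those models.

The threshold is sharp in the width for a fixed program, but we do not determine the optimal dependence on program size. Theorem 2 bounds the size of margins and does not exclude high accuracy with vanishing margins.

Theorems 3 and 4 require depth polynomial in the width. They assume a bound on weight movement rather than deriving one from an optimiser. The constant $A_*$ given by our proof grows at least exponentially with $T$.

We do not analyse complement-based completeness tests or the behaviour of any particular search heuristic. Theorem 4 applies to every method that returns a faithful circuit of nearly minimum size.
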